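# AoI-Delay Tradeoff in Cooperative Edge Caching: A Two-Thirds-Power Law for Large Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** When base stations (BSs) cooperate in serving dynamic content, short queues call for many copies of an item, but each copy takes channel time to refresh. We study the least average age of information (AoI) of delivered content that any causal policy achieves with average waiting time $w$. Requests are Poisson, transmission times are exponential, and any of $n$ BSs can serve any request. We prove a lower bound for finite systems and give a scheme that matches it within a universal constant factor as $n\to\infty$. The match requires that no item draws more than a fraction $n^{-5}$ of the requests, and that every item is requested at least four times as often as an even share of the spare capacity could refresh it.

The resulting law has two terms. The first comes from the classical square-root refreshing rule. The second is inversely proportional to $w$ above a load-dependent cutoff, and calls for refreshing in proportion to the two-thirds power of popularity. In heavy traffic, with all popularities above a fixed fraction of the average, the bounds differ by a factor of at most $25/4$, which tends to one as $w$ grows. In that regime, routing on arrival and square-root refreshing can each lose an unbounded factor.

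**Index Terms:** cooperative edge caching, age of information, delay, cache refreshing, load balancing.

## I. Introduction

An edge cache that holds maps, traffic reports or sensor readings must keep refreshing them, and it does so on the channel that also serves its users. Zhang *et al.* [1] formulated this conflict for one BS. They analyzed a window-based refreshing scheme approximately and found a tradeoff between delay and the AoI of delivered content.

In a dense network many BSs cover the same user, which creates a second conflict. Let $\rho$ be the delivery load per BS and $d$ the mean delivery time. If $n$ BSs divide the catalog among themselves, no refresh is duplicated, but each BS is a single-server queue and the average wait is at least $\rho d/(1-\rho)$. If every BS maintains the whole catalog and requests go to an arbitrary free BS, queueing nearly disappears, but copies are about $n$ times older. The question is how much freshness a short wait must cost.

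We answer this question up to a constant factor for large clusters. Let $q_c$ be the popularity of item $c$, let $F$ be the total refresh rate that the spare capacity allows, and put $g=(1-\rho)d/\rho$. Under the two popularity conditions in the abstract, the least AoI at average waiting time $w$ is, as $n\to\infty$, within universal constant factors of

$$
\frac1F\left[\Big(\sum_c q_c^{1/2}\Big)^{2}+\Big(\sum_c q_c^{2/3}\Big)^{3}\frac{d}{\max\{w,g\}}\right]. \tag{1}
$$

The scheme sends successive refreshes of an item to randomly chosen BSs. The newest copy is then as fresh as it would be in a single cache, and the older copies give alternative places to serve a request at no extra cost.

A heuristic explains the exponent. An item refreshed at rate $f_c$ has about $f_ca$ copies younger than $a$, and a request waits about $w_c=d/(f_ca)$ for one of their holders to become free. Minimizing $\sum_c q_cd/(f_cw_c)$ subject to $\sum_cf_c=F$ and $\sum_cq_cw_c=w$ gives $f_c\propto q_c^{2/3}$. A proof must also rule out policies that correlate refreshing with the queue, and must control the competition among requests for the same BSs.

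Our contributions are the following.

- We prove a non-asymptotic lower bound for all causal refreshing and scheduling policies (Theorem 1).
- We construct a rotating refreshing scheme that attains (1) in large clusters (Theorems 2–4). In heavy traffic it comes within a factor $1+\delta$ of the AoI of one ideal shared cache, with a wait of $O(d/\delta^2)$ that does not grow with the load.
- We show that routing on arrival and square-root refreshing can each be worse than the optimum by an unbounded factor in heavy traffic (Corollaries 1 and 2).

Section II reviews earlier work and Section III gives the model. Section IV proves the lower bound. Section V analyzes the scheme for one class of items, Section VI optimizes it over classes, and Section VII concludes.

## II. Literature Review

For a single cache with a limited update rate, Yates *et al.* [2] showed that items should be refreshed in proportion to the square roots of their popularities. Zhang *et al.* [1] added the request queue and the shared channel, and we adopt their description of each BS. Li *et al.* [3] gave a drift-plus-penalty algorithm for a slotted single-BS model. Koley and Singh [4] allowed requests to wait for a fetch, with fetching represented by a price. For several caches, Abolhassani *et al.* [5], [6] compared single and distributed caching and optimized the division of demand. Their objective is an operating cost rather than queueing delay.

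The closest idea to ours is the choice among replicas of different ages. Li *et al.* [7] showed that a user who waits for more replies from independently updated servers obtains fresher information. Zhong *et al.* [8] analyzed the freshest copy in a read quorum. Update and response times are exogenous in [7], and reads are instantaneous in [8], so requests do not compete for servers in either model.

Many-server systems in which each job can use only some servers have been studied in [9], [10]. In particular, Tsitsiklis and Xu [9] hold jobs in batches so that they can be matched to servers. The compatibility graph there is fixed and costs no service capacity to maintain. Our assignment rule resembles self-clocked fair queueing [11]. Its analysis subtracts the minimum from a set of exponential variables, a device familiar from random assignment [12].

To our knowledge, earlier work gives neither a lower bound over all policies nor an order-optimal scheme for multiple caches whose refreshes and queued deliveries share the same channels.

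## III. System Model for Cooperative Refreshing

### A. Traffic Model

A cluster of $n$ BSs serves $C$ items, and any BS can serve any request. Requests form a Poisson process of rate $\Lambda$. Each independently asks for item $c$ with probability $q_c>0$, and $\lambda_c=\Lambda q_c$. Write

$$
S_\alpha=\sum_cq_c^\alpha,\qquad H_{1/2}=S_{1/2}^2,\qquad H_{2/3}=S_{2/3}^3 .
$$

The last two quantities are exponentials of Rényi entropies. Hence $H_{2/3}\le H_{1/2}\le C$, with equality for uniform popularity.

### B. Transmission Model

Each BS has its own channel and its own copy of every item. It carries one transmission at a time, without preemption. A delivery takes an exponential time of mean $d$. A refresh takes an exponential time of mean $r$ and replaces one copy, at that BS only, by a version generated when the refresh starts. All these times are independent. At time zero the system is empty and all copies are new. Define

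$$
\rho=\frac{\Lambda d}{n}<1,\qquad F=\frac{n(1-\rho)}r,\qquad p=\frac F\Lambda,\qquad g=\frac{(1-\rho)d}{\rho}.
$$

Thus $p$ is the largest sustainable number of refreshes per request, and $g$ is the spare channel time per delivery. One cache refreshed periodically at total rate $F$ by the square-root rule has average age $H_{1/2}/(2F)$. We call this the *shared-cache benchmark*.

### C. Service Model

A policy decides when each free BS starts a transmission, and which request or item it handles. It may be randomized and may use the entire past. It does not know future arrivals or unfinished transmission times.

Request $j$ arrives at time $a_j$ for item $c_j$, and its delivery starts at time $b_j$. Its waiting time is $W_j=b_j-a_j$. Its AoI $A_j$ is the time from the generation of the delivered version to the end of the delivery. Put

$$
\bar W=\limsup_{T\to\infty}\frac1{\Lambda T}\mathbb E\sum_{a_j\le T}W_j,\qquad
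\bar A=\limsup_{T\to\infty}\frac1{\Lambda T}\mathbb E\sum_{a_j\le T}A_j .
$$

The average service delay is $\bar W+d$. The tradeoff curve is $A^*(w)=\inf\{\bar A:\bar W\le w\}$.

In the *large-cluster regime*, $d,r,\rho$ and a number $\kappa\in(0,1]$ are fixed, $n\to\infty$, and

$$
\kappa/C\le q_c\le n^{-5}\qquad\text{for all }c. \tag{2}
$$

Zipf popularity with exponent $\nu\in[0,1)$ satisfies (2) with $\kappa=1-\nu$ when $C\ge n^{5/(1-\nu)}$. We write $x\lesssim y$ for $\limsup_{n\to\infty}x/y\le1$.

We use three standard facts.

- *Compensation* [13]. The expected sum of a nonnegative predictable process over the points of a point process equals the expected integral of that process against the intensity.
- *Kingman's bound* [14]. A random walk from zero with i.i.d. steps of mean $-\gamma<0$ and variance $\varsigma^2$ has expected maximum at most $\varsigma^2/(2\gamma)$.
- *The Pollaczek–Khinchine formula.* For a unit-rate Poisson process $\Pi$ and $\theta>0$, we have $\mathbb E\sup_{t\ge0}[\Pi(t)-(1+\theta)t]=1/(2\theta)$.

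## IV. Lower Bound Analysis

A request can meet a BS with a fresh copy in two ways: the request waits for the BS, or the BS idles until the request arrives. We bound the benefit of each by the time spent on it. Let

$$
\pi=2p+\Lambda w\max_cq_c .
$$

**Lemma 1.** For any policy with $\bar W\le w$, there are long-run refresh rates $f_c\ge0$ and a number $x\in[0,1]$ with $\sum_cf_c=(1-x)F$ such that, for all positive $v_1,\dots,v_C$,

$$
\bar A\ge\sum_cq_cv_c-\pi\max_cv_c-\min\left\{\frac12\sum_cq_cf_cv_c^2,\ \big(\sqrt w+\sqrt{xg}\big)\sqrt{\frac1{3d}\sum_cq_cf_cv_c^3}\right\}. \tag{3}
$$

*Proof.* Let $Q(t)$ count waiting requests. Since $\mathbb E\int_0^TQ\,dt\le\Lambda wT+o(T)$, there is a sequence $T\to\infty$ along which $\mathbb EQ(T)$ is bounded. Pass to a subsequence on which the expected number of refreshes of each item $c$ is $f_cT+o(T)$. We consider only requests whose deliveries start by $T$, and suppress $o(T)$ terms.

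By compensation, the BSs spend expected total time $\rho nT$ delivering and $r\sum_cf_cT$ refreshing. Hence $\sum_cf_c=(1-x)F$ for some $x\in[0,1]$, and the expected total idle time is $xn(1-\rho)T=xg\Lambda T$.

*Exceptional requests.* Call request $j$ exceptional if either of the following holds.

1. A refresh of $c_j$ starts at some BS during $[a_j,b_j]$.
2. Its delivery is the first at its BS, or that BS has started a refresh since its previous delivery.

Group requests of the first kind by the first such refresh. In each group, all but the earliest found another request for the same item waiting when they arrived. By compensation, the expected number of such arrivals is at most $\max_c\lambda_c\cdot\Lambda wT$. Requests of the second kind number at most one per refresh, plus $n$. The expected number of exceptional requests is therefore at most $\pi\Lambda T$. Call the others ordinary.

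*Freshness credit.* Let $u_{ic}(t)$ be the start time of the last refresh of $c$ begun at BS $i$ strictly before $t$, or zero if there is none. Define the predictable process

$$
e_{ic}(t)=\big(v_c-t+u_{ic}(t)\big)^+ .
$$

Each refresh contributes at most $v_c^{k+1}/(k+1)$ to the integral of $e_{ic}^k$, so

$$
\mathbb E\int_0^T\sum_ie_{ic}(t)^k\,dt\le\frac{f_cv_c^{k+1}}{k+1}T,\qquad k=1,2. \tag{4}
$$

For an ordinary request $j$, let $i_j$ be its BS and $t_j$ the end of the previous delivery there. Put $e_j=e_{i_jc_j}(b_j)$. Then $A_j\ge v_{c_j}-e_j$. Because the request is ordinary,

$$
e_j\le e_{i_jc_j}(a_j),\qquad e_j\le e_{i_jc_j}(t_j). \tag{5}
$$

It suffices to bound $\mathbb E\sum_je_j/(\Lambda T)$, summed over ordinary requests, by each term of the minimum in (3). The first bound follows from $e_j\le\sum_ie_{ic_j}(a_j)$, compensation and (4).

For the second, put $V=\frac13\sum_cq_cf_cv_c^3$ and read $0/0$ as zero. The event $a_j=t_j$ has probability zero, which leaves two cases.

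*Case 1: $a_j<t_j$.* For every request, let $Y_j=\sum_ie_{ic_j}(a_j)^2$. By compensation and (4), $\mathbb E\sum_jY_j\le V\Lambda T$.

Whenever a BS $i$ completes a delivery, pay each waiting request $j$ the amount $e_{ic_j}(a_j)^2/Y_j$. Each BS completes deliveries with intensity at most $1/d$, so a waiting request is paid at expected rate at most $1/d$. The expected total payment is at most $\Lambda wT/d$. By (5), a request in Case 1 receives at least $e_j^2/Y_j$. The Cauchy–Schwarz inequality gives

$$
\mathbb E\sum_{\text{Case 1}}e_j\le\Lambda T\sqrt{Vw/d}.
$$

*Case 2: $t_j<a_j$.* To a delivery completion at BS $i$ and time $t$, attach the weight $Y'=\sum_c\lambda_ce_{ic}(t)^2$. By compensation and (4), the expected total weight is at most $V\Lambda T/d$.

During the idle period that directly follows this completion, pay the BS $e_{ic}(t)^2/Y'$ at each arrival for item $c$. An idle BS is paid at expected rate at most one, so the expected total payment is at most $xg\Lambda T$. Distinct requests in Case 2 follow distinct completions, and by (5) each generates a payment of at least $e_j^2/Y'$ to its BS. Cauchy–Schwarz now gives

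$$
\mathbb E\sum_{\text{Case 2}}e_j\le\Lambda T\sqrt{Vxg/d}.
$$

Adding the two cases proves (3). ∎

**Theorem 1.** Suppose that $q_c\ge\kappa/C$ for all $c$ and that $\pi\le\kappa$. Then, for every $n$ and $C$,

$$
FA^*(w)\ge\max\left\{\Big(1-\frac\pi\kappa\Big)^2\frac{H_{1/2}}2,\ \ \frac49\Big(1-\frac\pi\kappa\Big)^3\frac{H_{2/3}\,d}{(\sqrt w+\sqrt g/2)^2}\right\}. \tag{6}
$$

*Proof.* Take $v_c=\theta q_c^{\alpha-1}$ with $0<\alpha<1$. Since $S_\alpha\ge Cq_{\min}^\alpha\ge\kappa q_{\min}^{\alpha-1}$,

$$
\sum_cq_cv_c-\pi\max_cv_c\ge\theta(1-\pi/\kappa)S_\alpha. \tag{7}
$$

For $\alpha=1/2$, the first term of the minimum in (3) is at most $\theta^2F/2$. Optimizing $\theta$ gives the first bound.

For $\alpha=2/3$, use $\sqrt{1-x}\,(\sqrt w+\sqrt{xg})\le\sqrt w+\sqrt g/2$. The second term of the minimum is then at most $k\theta^{3/2}$, where $k=(\sqrt w+\sqrt g/2)\sqrt{F/(3d)}$. The identity $\sup_{\theta>0}(S\theta-k\theta^{3/2})=4S^3/(27k^2)$ gives the second bound. ∎

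The argument also covers partial overlap. Suppose that requests have i.i.d. locations independent of their items, and each BS covers at most a fraction $\chi$ of them. Counting only covering BSs multiplies both sums inside the minimum in (3) by at most $\chi$. Thus (6) holds with $\chi F$ on its left side.

## V. Single-Class Refreshing Analysis

### A. Rotating Refreshing Scheme

Consider a class of $C'$ items with total request rate $\lambda$. Fix $\eta\in(0,1)$ and serve the class with

$$
N=s+I+m\ \text{ BSs},\qquad s=\lceil(1+\eta)\lambda d\rceil .
$$

At most $s$ BSs deliver at a time, $m$ are assigned to refreshing, and $I$ provide an idle reserve. Throughout this section $n\to\infty$, with $\lambda,m=\Theta(n)$ and $I=O(n)$. Each item draws an $O(n^{-5})$ fraction of the requests of the class, so $C'=\Omega(n^5)$.

The scheme has a parameter $M$ and two modes. In *pool mode*, $M=\Theta(n)$. In *reserve mode*, $M=1$ and $I=\Theta(n)$. Set

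$$
B=n^2,\qquad R=\Big\lfloor\frac{(1-\eta)Bd}{sr}\Big\rfloor,\qquad L=\Big\lceil\frac{C'}{NmR}\Big\rceil .
$$

Then $R=\Theta(n)$ and $L\to\infty$.

**Shifts.** Shift $k$ serves the $k$th batch of $B$ consecutive requests. BSs $k+1,\dots,k+m$, modulo $N$, are off duty. Each performs $R$ refreshes back to back from the start of the shift. The other $N'=N-m$ BSs are on duty.

The $j$th delivery overall starts as soon as its shift has begun, the preceding delivery has started, fewer than $s$ deliveries are in progress, and request $j+M-1$ has arrived. The next shift begins when all transmissions of the current one have ended.

We attach transmission durations to their positions in this schedule. All start and end times are then independent of the requested items and of the random choices below.

**Rotation.** A *period* consists of $N$ consecutive shifts. Pad the class with dummy items and divide it into $L$ blocks, each made of $mR$ groups of $N$ items. In period $t=0,1,\dots$, each group of block $t\bmod L$ is distributed over the $N$ BSs by an independent uniform bijection. Every BS refreshes its $mR$ items during its $m$ off-duty shifts. Draw bijections for negative $t$ too, without carrying them out.

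**Ranks and keys.** The *history* of a request served in period $t$ lists the BSs assigned its item in earlier periods, most recent first. It is an i.i.d. uniform sequence. The *rank* $G_i$ of BS $i$ is the position of its first appearance.

A request is a *repeat* if an earlier request of its batch asks for an item of the same group. For scheduling purposes, a repeat receives an independent artificial history. The histories used within a batch are then independent.

For each request, draw independent unit exponentials $E_1,E_2,\dots$ and use its scheduling history to form the *keys*

$$
X_i=E_1+\dots+E_{G_i},\qquad i=1,\dots,N. \tag{8}
$$

By Poisson splitting, all keys in a batch are independent exponentials of mean $N$.

**Assignment.** In reserve mode, requests are served in arrival order. Each uses the idle on-duty BS of least rank.

In pool mode, the $\ell$th delivery of a shift uses a uniformly random idle on-duty BS $i_\ell$. The *pool* consists of the unserved requests among the first $\min\{B,\ell+M-1\}$ of the batch. Each request has one counter per BS, initially equal to its key. BS $i_\ell$ serves the pooled request with the least $i_\ell$-counter. It then subtracts this value, $\Delta_\ell$, from the $i_\ell$-counters of the other pooled requests.

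Below we bound averages over request indices. These also bound the averages of Section III: for fixed $n$, both $W_j$ and $A_j$ have second moments $O(j^2)$, while Poisson counts concentrate exponentially.

### B. Waiting Time Analysis

**Theorem 2.** Under the assumptions of Section V-A, both modes satisfy $\bar W\le(M-1)/\lambda+o(1)$.

*Proof.* Let $\beta_j$ be the start of the $j$th delivery and put $a'_j=a_{j+M-1}$. Each batch is served, in some order, by the deliveries with the same indices. Since $\mathbb E(a'_j-a_j)=(M-1)/\lambda$, it suffices to show that $\mathbb E(\beta_j-a'_j)$ averages to $o(1)$.

If $B\nmid j$ and the $j$th start brings the number of deliveries in progress to $s$, let $\xi_j$ be the time until one of them ends. Otherwise let $\xi_j$ be an independent exponential of mean $d/s$.

For shift $k$, take the residual times of the deliveries in progress at its last start. Add independent exponentials of mean $d$ until there are $s$ values, and let $D_k$ be their maximum. Let $T_k$ be the length of the longest refresh run in the shift. Put

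$$
Z_{kB}=D_k+\Big(T_k-\sum_{j=(k-1)B+1}^{kB}\xi_j\Big)^+,
$$

and $Z_j=0$ for other $j$.

By memorylessness, the $\xi_j$ are i.i.d. and independent of the arrivals, and the $Z_{kB}$ are i.i.d. Since $Rr\le(1-\eta)Bd/s$, Chernoff bounds show that the positive part is nonzero with probability $e^{-\Omega(n)}$. Its fourth moment is polynomial in $n$. Hence $\mathbb EZ_{kB}^2=O(\log^2n)$.

Define $\bar\beta_1=a'_1$ and $\bar\beta_{j+1}=\max\{a'_{j+1},\bar\beta_j+\xi_j+Z_j\}$. Induction gives $\beta_j\le\bar\beta_j$. Within a shift this follows from the definition of $\xi_j$. At the end of shift $k$, the term $D_k$ covers the remaining deliveries, and $\bar\beta_{kB+1}\ge\bar\beta_{(k-1)B+1}+T_k$ covers the refreshes.

With $\gamma=(1/\lambda-d/s)/2=\Theta(1/n)$, unrolling the recursion yields

$$
\beta_j-a'_j\le\max_{i\le j}\sum_{h=i}^{j-1}\big(\xi_h+\gamma-a'_{h+1}+a'_h\big)+\max_{i\le j}\sum_{h=i}^{j-1}(Z_h-\gamma).
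$$

The first maximum has mean $O(1/n)$ by Kingman's bound. Call the second $U_j$. For $1\le h\le B$,

$$
U_{kB+h}=(U_{kB}+Z_{kB}-\gamma h)^+\le U_{kB}+(Z_{kB}-\gamma h)^+ .
$$

Kingman's bound, applied with $h=B$, gives $\mathbb EU_{kB}=O(n^{-1}\log^2n)$. The last term, averaged over $h$, has mean at most $\mathbb EZ_{kB}^2/(2\gamma B)$, which is of the same order. ∎

### C. Age of Information Analysis

Let $G$ be the true rank of the BS that serves a request, and let $\bar G$ be its expectation averaged over a batch. In pool mode, put

$$
x=\frac NM+\frac m{N'} .
$$

**Lemma 2.** In pool mode, $\bar G\le1+x+\sqrt{2x}+o(1)$. In reserve mode, $\bar G\le N/I+o(1)$.

*Proof.* A request is a repeat with probability $O(BNn^{-5})=O(n^{-2})$. Given the requested items, its largest true rank has mean at most $N(1+\ln N)$, as in coupon collecting. Repeats therefore contribute $o(1)$, and we may work with the scheduling histories.

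In reserve mode, the idle set seen by a request depends on the start and end times and on earlier histories in its batch. It is independent of the request's own history and has more than $I$ members. The selected rank is conditionally geometric, with mean at most $N/I$.

For pool mode we proceed in three steps.

*Repeated use of a BS.* We claim that

$$
\Pr(i_\ell=i_k)\le1/N'\qquad(k<\ell). \tag{9}
$$

Condition on the process that counts deliveries in progress. By memorylessness, each completion frees a uniformly random busy BS. After the $k$th start, let $b$ be the current count and $\psi$ the probability that BS $i_k$ is busy.

Initially $\psi=1\ge b/N'$. A completion changes $(\psi,b)$ to $(\psi(1-1/b),\,b-1)$. A start changes it to $(\psi+(1-\psi)/(N'-b),\,b+1)$. Both changes preserve $\psi\ge b/N'$. Thus a later start selects $i_k$ with probability $(1-\psi)/(N'-b)\le1/N'$.

*The selected key.* Condition on the sequence $(i_\ell)$, which is independent of the keys. The pool at step $\ell$ has size $M_\ell=\min\{M,B-\ell+1\}$.

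For i.i.d. exponentials, the minimum, its index and the excesses of the others over it are independent, and the excesses have the original law. By induction, the counters in the pool remain i.i.d. exponentials of mean $N$. Each selected request is uniform in the pool, and $\mathbb E\Delta_\ell=N/M_\ell$. Moreover, the service order, the sequence $(\Delta_\ell)$ and the sequence $(i_\ell)$ are mutually independent.

Consider the request served at step $\ell$. Its original key at its BS equals $\Delta_\ell$ plus every $\Delta_k$, $k<\ell$, for which it was in the pool and $i_k=i_\ell$. By (9), the expected sum of the selected keys over the batch is at most

$$
\sum_{k=1}^B\frac N{M_k}\Big(1+\frac{M_k-1}{N'}\Big)\le\frac{BN}M+N(1+\ln M)+\frac{BN}{N'} .
$$

The selected key $X$ therefore has average mean at most $1+x+o(1)$.

*From keys to ranks.* Let $\Pi$ be the Poisson process with spacings $E_2,E_3,\dots$. By (8), for every $\theta>0$,

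$$
G-1=\Pi(X-E_1)\le(1+\theta)(X-E_1)+\sup_{t\ge0}[\Pi(t)-(1+\theta)t].
$$

Hence $\bar G-1\le(1+\theta)x+1/(2\theta)+o(1)$. Take $\theta=1/\sqrt{2x}$. ∎

**Theorem 3.** Under the assumptions of Section V-A, let $\tau=(1+\eta)^2C'r/((1-\eta)m)$. Then

$$
\bar A\lesssim\tau\Big(\frac1{\sqrt2}+\sqrt x\Big)^2\ \text{ in pool mode},\qquad
\bar A\lesssim\tau\Big(\frac NI-\frac12\Big)\ \text{ in reserve mode}. \tag{10}
$$

*Proof.* Suppose request $j$ is served in period $t$, and the last earlier period for its block is $t-\phi$, where $1\le\phi\le L$. Its BS was assigned the item in period $t'=t-\phi-(G-1)L$.

A period begins only after all requests of earlier periods have arrived. The delivered version was therefore generated no earlier than $a_{j'}$, where $j'=\max\{t'NB,0\}$ and $a_0=0$. Also

$$
j-j'\le NB\big(1+\phi+(G-1)L\big).
$$

Kingman's bound gives

$$
\mathbb E\max_{0\le i\le j}\big[a_j-a_i-(1+\eta)(j-i)/\lambda\big]\le\frac1{2\eta\lambda}.
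$$

For each item, $\phi$ averages to $(L+1)/2$ over $L$ periods. Consequently

$$
\bar A\le\bar W+d+\frac1{2\eta\lambda}+\frac{(1+\eta)NBL}{\lambda}\Big(\bar G-\frac12+\frac3{2L}\Big).
$$

Here $(1+\eta)NBL/\lambda\sim\tau\to\infty$, and $\bar W=O(1)$ by Theorem 2. Lemma 2 completes the proof. ∎

## VI. Multi-Class Refreshing Optimization

### A. The AoI-Delay Tradeoff

We now divide the catalog by popularity and give each class its own BSs.

**Theorem 4.** Consider the large-cluster regime (2) and fix $w>0$.

(a) If $p\le\kappa/4$, then

$$
\frac{\Psi}{49}\lesssim FA^*(w)\lesssim20\,\Psi,\qquad \Psi=H_{1/2}+\frac{H_{2/3}\,d}{\max\{w,g\}} . \tag{11}
$$

(b) For every $\delta\in(0,1)$ there is $\rho_0<1$, depending only on $\delta,\kappa,w,d,r$, such that for each $\rho\in[\rho_0,1)$,

$$
(1-\delta)\max\Big\{\frac{H_{1/2}}2,\ \frac{4H_{2/3}d}{9w}\Big\}\lesssim FA^*(w)\lesssim(1+\delta)\left(\sqrt{\frac{H_{1/2}}2}+\sqrt{\frac{H_{2/3}d}{w}}\right)^2. \tag{12}
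$$

*Proof. Lower bounds.* By (2), $\pi\to2p$. In (a), note that $(\sqrt w+\sqrt g/2)^2\le\frac94\max\{w,g\}$. Theorem 1 then bounds the two terms of $\Psi$ asymptotically by $8FA^*$ and $\frac{81}2FA^*$. In (b), use Theorem 1 and the fact that $p,g\to0$ as $\rho\to1$.

*Classes.* Fix $K$. Sort the items by decreasing popularity and cut them into $K$ consecutive classes whose sizes $C_1\ge\dots\ge C_K$ differ by at most one. Let $\sigma_k$ be the total popularity of class $k$, so that $\sigma_k\ge\kappa C_k/C$. Define

$$
\hat H_{1/2}=\Big(\sum_k\sqrt{\sigma_kC_k}\Big)^2,\qquad
\hat H_{2/3}=\Big(\sum_k(\sigma_k^2C_k)^{1/3}\Big)^3,\qquad
z_k=\Big(\frac{\sigma_k^2C_k}{\hat H_{2/3}}\Big)^{1/3}.
$$

The mean popularity in class $k\ge2$ is at most every popularity in class $k-1$. Thus, for $0<\alpha<1$,

$$
\sum_kC_k(\sigma_k/C_k)^\alpha\le C_1^{1-\alpha}+S_\alpha\lesssim\big(1+\kappa^{-\alpha}K^{\alpha-1}\big)S_\alpha .
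$$

Since $K$ can be arbitrarily large, it suffices to prove the upper bounds with $\hat H$ in place of $H$.

Put $\varepsilon=1-\rho$. Each allocation below has $\sum_k(m_k+I_k)=\varepsilon n$, and in pool mode $\sum_kM_k=\Lambda w$. To implement it, take $\eta<\varepsilon/2$, multiply these quantities by $1-2\eta/\varepsilon$, and round down. For large $n$ the classes then use at most $n$ BSs, and Theorem 2 gives $\bar W\le w$.

All shares below are bounded away from zero, so Section V applies to every class. We let $\eta\to0$ after $n\to\infty$. We may therefore calculate with $s_k=\rho\sigma_kn$ and $\tau_k=C_kr/m_k$.

*Upper bound in (a).* Take

$$
y_k=\frac12\Big(\sqrt{\sigma_kC_k/\hat H_{1/2}}+z_k\Big),\qquad m_k=I_k=\frac{y_k\varepsilon n}2 ,
$$

so that $\tau_k=2C_k/(y_kF)$. If $w<g$, use reserve mode. The factor multiplying $\tau_k$ in (10) is $3/2+2\sigma_kd/(y_kg)$.

If $w\ge g$, use pool mode with $M_k=y_k\Lambda w$. Then $x_k\le\sigma_kd/(y_kw)+g/w+1$, and the factor is at most $1+2x_k$.

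In both cases the factor is at most $5+2\sigma_kd/(y_k\max\{w,g\})$. Averaging over classes gives

$$
F\bar A\lesssim10\sum_k\frac{\sigma_kC_k}{y_k}+\frac{4d}{\max\{w,g\}}\sum_k\frac{\sigma_k^2C_k}{y_k^2}
\le20\hat H_{1/2}+\frac{16\hat H_{2/3}\,d}{\max\{w,g\}} .
$$

*Upper bound in (b).* Use pool mode with $I_k=0$, $M_k=z_k\Lambda w$ and $m_k=y_k\varepsilon n$, where $\sum_ky_k=1$ and

$$
y_k\propto\sqrt{\sigma_kC_k}\left(\frac1{\sqrt2}+\sqrt{\frac{\sigma_kd}{z_kw}}\right). \tag{13}
$$

Now $\tau_k=C_k/(y_kF)$ and $x_k=\sigma_kd/(z_kw)+O(\varepsilon)$ as $\varepsilon\to0$, with a constant depending only on $K,\kappa,w/d$. Theorem 3 gives

$$
F\bar A\lesssim(1+O(\varepsilon))\left(\sum_k\sqrt{\frac{\sigma_kC_k}2}+\sqrt{\frac dw}\sum_k\sqrt{\frac{\sigma_k^2C_k}{z_k}}\right)^2 .
$$

The two sums equal $\sqrt{\hat H_{1/2}/2}$ and $\sqrt{\hat H_{2/3}}$. Choose $K$ large and then $\rho_0$ close to one. ∎

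Apart from $\delta$, the ratio of the bounds in (12) is at most $(1+3/2)^2=25/4$. Three ranges of $w$ are of interest.

***(1) Long waits in heavy traffic.*** The upper bound is at most $(1+\delta)(1+\sqrt{2d/w})^2$ times the shared-cache benchmark, and the two bounds meet as $w/d\to\infty$. Separate caches can thus approach the benchmark with a wait that stays bounded as $\rho\to1$.

***(2) Short waits in heavy traffic.*** For $g\ll w\ll d$, the product $wA^*(w)$ lies asymptotically between $4/9$ and $1$ times $H_{2/3}d/F$.

***(3) Vanishing waits.*** Below $w=g$, the bounds in (11) no longer depend on $w$. An idle reserve removes queueing at an AoI of $O(1/(1-\rho))$ times the benchmark, a factor that does not grow with $n$.

By (13), an item in a class of mean popularity $q$ is refreshed at a rate proportional to

$$
\sqrt{q/2}+q^{2/3}\,\hat H_{2/3}^{1/6}\sqrt{d/w}.
$$

The allocation moves from the square-root rule to the two-thirds rule as the delay requirement tightens.

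### B. Comparison with Conventional Designs

A direct multi-BS version of [1] would route each arrival to the FIFO queue of one BS. Such designs cannot attain (12) at short waits.

**Corollary 1.** Suppose that $q_c\ge\kappa/C$ for all $c$ and $\pi+w/d\le\kappa$. Any policy with $\bar W\le w$ that binds each request to a BS on arrival satisfies

$$
F\bar A\ge\frac{16}9\Big(1-\frac{\pi+w/d}\kappa\Big)^3\frac{H_{2/3}\,d}g .
$$

*Proof.* A request in Case 1 of Lemma 1 sees its own BS complete a delivery while it waits. By compensation, the expected number of such requests is at most $\Lambda wT/d+o(T)$. Treat them as exceptional. This replaces $\pi$ by $\pi+w/d$ and removes $\sqrt w$ from (3). Continue as in Theorem 1. ∎

In the large-cluster regime with fixed $0<w<\kappa d$, routing on arrival therefore loses a factor $\Omega(1/(1-\rho))$ as $\rho\to1$.

**Corollary 2.** Under the assumptions of Theorem 1, any policy with $\bar W\le w$ whose long-run refresh rates are proportional to $\sqrt{q_c}$ satisfies

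$$
F\bar A\ge\frac49\Big(1-\frac\pi\kappa\Big)^3\frac{S_{1/2}S_{3/4}^2\,d}{(\sqrt w+\sqrt g/2)^2}.
$$

Over all instances, the ratio of the best such AoI to $A^*(w)$ is unbounded.

*Proof.* In Lemma 1 take $v_c=\theta q_c^{-1/4}$. Then $\sum_cq_cf_cv_c^3=\theta^3(1-x)FS_{3/4}/S_{1/2}$. Apply (7) and optimize $\theta$.

For the last claim, let a fraction $y^2$ of the items share a fraction $1-y$ of the requests equally, and let the other items share the rest equally. For small $y$,

$$
H_{1/2}=\Theta(yC),\qquad H_{2/3}=\Theta(y^2C),\qquad S_{1/2}S_{3/4}^2=\Theta(y^{3/2}C).
$$

Take $\kappa=y$, $w=yd$, $\rho$ close to one, and then a large cluster satisfying (2). Theorem 4(b) gives $FA^*=O(yC)$, while square-root refreshing has $F\bar A=\Omega(y^{1/2}C)$. Let $y\to0$. ∎

## VII. Conclusions and Future Work

For large fully overlapping clusters satisfying (2) and $p\le\kappa/4$, we have determined the AoI-delay tradeoff over all causal policies within a universal constant factor. Rotating refreshes make old copies useful for load balancing, and postponing the choice of BS lets requests reach fresh ones. At short waits the relevant measure of catalog size is $H_{2/3}$.

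The exact curve remains open: at short waits in heavy traffic, our bounds still differ by a factor $9/4$. The upper bounds are asymptotic and use a generous catalog size, so they do not settle small clusters or the single-BS problem. Rarely requested items, and refreshes that several BSs can overhear, also need separate treatment.
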